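\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand\E{\operatorname{\mathbb E}}
\renewcommand\P{\operatorname{\mathbb P}}
\newcommand\Var{\operatorname{Var}}
\newcommand\artanh{\operatorname{artanh}}
\newcommand\bU{\overline U}
\newcommand\bt{\bar\tau}
\newcommand\eps{\varepsilon}
\newcommand\pto{\overset{\mathrm p}{\longrightarrow}}
\newcommand\dto{\overset{\mathrm d}{\longrightarrow}}
\newcommand\dd{\,\mathrm d}
\newcommand\cK{\mathcal K}
\newcommand{\euler}[2]{\genfrac{\langle}{\rangle}{0pt}{}{#1}{#2}}
\newcommand\step[1]{\smallskip\noindent\emph{#1}}

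\title[Approval voting with many candidates]
{Approval voting with many candidates: symmetric equilibria and the range of the Eulerian law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider approval voting with $n$ candidates and $N$ voters whose utilities are private, independent and uniform on $[0,1]$. We find the number of candidates that a voter approves in any symmetric equilibrium, asymptotically as $n\to\infty$, for arbitrary $N=N(n)\ge2$. The classical ballot, consisting of the better-than-average candidates, is optimal with high probability if and only if $N\gg n^2\log n$. The Eulerian law for the size of the ballot is asymptotically correct, in the Kolmogorov distance, if and only if $N\gg n\log n$. For fixed $N$, the approved fraction is asymptotic to $(\log n/(Nn))^{1/N}$. When $N$ is at least of order $\log n$, we treat all log-concave utility distributions; the mean is then replaced by an expectile.
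\end{abstract}

\maketitle

\section{Introduction}\label{Sintro}

Consider $N\ge2$ voters who elect one of $n\ge2$ candidates by approval voting \cite{BF}. A ballot is a set of candidates, and the winner is chosen uniformly among those who appear on the most ballots. Every voter has a utility for every candidate, and these $nN$ utilities are independent copies of a random variable $U$ with a density and a finite mean. A voter knows only her own utilities, and she maximizes the expected utility of the winner.

Fix one voter. Let $U_1,\dots,U_n$ be her utilities and $\bU$ their mean. The classical advice is to approve the candidates with $U_i>\bU$; let $W_n$ be their number. Janson and Smith \cite{JS} proved that if $U$ is uniform on $[0,1]$, then $W_n$ is distributed as $\lceil U_1+\dots+U_{n-1}\rceil$, and thus has the Eulerian law
\begin{align}\label{euler}
\P(W_n=k)=\frac1{(n-1)!}\euler{n-1}{k-1}.
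\end{align}
The advice is derived by neglecting near ties among three or more candidates. What is the size of the ballot when nothing is neglected, and all voters vote optimally?

By a \emph{symmetric equilibrium} we mean a possibly randomized strategy that commutes with permutations of the candidates, and is optimal for each voter when all others use it. Such an equilibrium always exists, and in each of them the voter approves her $K$ best candidates, for a random $K$ with $1\le K\le W_n$ (Lemma~\ref{Lbest}). In all theorems, $n\to\infty$, the number $N$ may depend on $n$, and an arbitrary symmetric equilibrium is chosen for each $n$. We write
\begin{align}\label{c}
c:=\frac{\log n}{N},
\end{align}
and let $p(c)\in(0,\frac12]$ be the unique solution of
\begin{align}\label{pc}
(1-2p)\log\frac{1-p}{p}=c.
\end{align}
Our main result determines $K$ without any restriction on $N$.

\begin{theorem}\label{T1}
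Let $U$ be uniform on $[0,1]$. Then, for any $N=N(n)\ge2$,
\begin{align}\label{t1}
\frac{K}{n\,p(c)\,(1+c)^{1/N}}\pto1.
\end{align}
In particular, if $c\to c_0<\infty$, then $K/n\pto p(c_0)$. If $c\to\infty$, for example if $N$ is fixed, then $K/n$ is asymptotic in probability to $\bigl(\frac{\log n}{Nn}\bigr)^{1/N}$.
\end{theorem}

Thus two voters should each approve about $\sqrt{(n\log n)/2}$ candidates. The conclusions of the classical analysis become true at three different scales.

\begin{theorem}\label{T2}
Let $U$ be uniform on $[0,1]$.
\begin{enumerate}
\item $\P(K=W_n)\to1$ if and only if $N/(n^2\log n)\to\infty$.
\item $\sup_k|\P(K\le k)-\P(W_n\le k)|\to0$ if and only if $N/(n\log n)\to\infty$. If $N/(n\log n)\to y\in(0,\infty)$, then $(K-n/2)/\sqrt{n/12}$ is asymptotically normal with mean $-\sqrt{3/(2y)}$ and variance $1$.
\item $K/n\pto1/2$ if and only if $N/\log n\to\infty$.
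\end{enumerate}
\end{theorem}

When $c$ is bounded, we can allow any log-concave density $f$, for example a normal or an exponential one. Let $u^*\le\infty$ be the right endpoint of its support. For $\E U\le t<u^*$, define $\theta(t)\in(0,1)$ by
\begin{align}\label{theta}
t=\theta(t)\E(U\mid U>t)+\bigl(1-\theta(t)\bigr)\E(U\mid U<t).
\end{align}
Let $D(\theta\|p):=\theta\log\frac\theta p+(1-\theta)\log\frac{1-\theta}{1-p}$. We show in Section~\ref{Sprel} that, for every $c\ge0$, the equation
\begin{align}\label{tc}
D\bigl(\theta(t)\,\|\,\P(U>t)\bigr)=c
\end{align}
has a unique solution $t=t(c)$, and that $t(0)=\E U$. Finally, let $\Pi$ be the expected utility of the winner to our voter, conditioned on $U_1,\dots,U_n$.

\begin{theorem}\label{T3}
Let $U$ have a log-concave density $f$, and let $c\to c_0<\infty$.
\begin{enumerate}
\item We have $K/n\pto\P\bigl(U>t(c_0)\bigr)$ and $\Pi\pto t(c_0)$.
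\item Suppose that $c_0=0$. Let $p_0:=\P(U>\E U)$, $a:=\E(U-\E U)_+$, and
\begin{align}\label{hd}
h:=a\sqrt{\frac{2c}{p_0(1-p_0)}},\qquad d:=nf(\E U)\,h.
\end{align}
Then $(\Pi-\bU)/h\pto1$. For every $\eps>0$, with probability tending to $1$, the voter approves all candidates with $U_i>\bU+(1+\eps)h$ and none with $U_i\le\bU+(1-\eps)h$. If $d\to\lambda<\infty$, then $W_n-K$ converges in distribution to a Poisson variable with mean $\lambda$. If $d\to\infty$, then $(W_n-K)/d\pto1$.
\end{enumerate}
\end{theorem}

The proofs are in Section~\ref{Spf}. In Section~\ref{Swinner} we deduce that, for uniform utilities and any $N$, the equilibrium asymptotically realizes at least the fraction $\sqrt3/2$ of the largest possible gain over a random winner.

\begin{remark}
Equation \eqref{tc} says that if all voters use the cutoff $t$, then the winner is approved by a fraction $\theta(t)$ of them. Equation \eqref{theta} then says that the cutoff is the expected utility of the winner. This rule of thumb is stated in \cite[Section 4]{JS}, together with an example where it fails. Theorem~\ref{T3} shows that in the present model it is asymptotically right, even on the scale $h$.
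\end{remark}

\begin{remark}
The model with uniform utilities was studied by Weber \cite{Weber78}; for the better-than-average rule, see also \cite{Merrill,BF,Weber95}. These analyses, and the equilibrium theories of Myerson and Weber \cite{MW} and Laslier \cite{Laslier}, concern a fixed set of candidates and a large electorate. Giles and Postl \cite{GP} study equilibria in finite electorates with three candidates. We do not know of earlier equilibrium results for this model with $n\to\infty$.
\end{remark}

\begin{remark}
Some symmetry must be assumed: for $N\ge3$ it is an equilibrium that everybody approves only candidate 1. We do not claim that the symmetric equilibrium is unique for finite $n$, only that all of them have the asymptotics above.
\end{remark}

\section{Preliminaries}\label{Sprel}

We use $C$ and $\eta$ for positive constants that may change between occurrences, $(x)_r$ for the falling factorial, and ``w.h.p.''\ for ``with probability tending to 1''. We pass to subsequences whenever convenient.

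Let $m:=N-1$, and let $V_i$ be the number of votes that candidate $i$ gets from the $m$ other voters. As in \cite{JS}, we break ties by independent uniform variables $X_i\in(0,1)$, and we call $S_i:=V_i+X_i$ the \emph{score} of $i$. The \emph{leader} is the candidate with the largest score. The \emph{contenders} are the candidates with $S_i>\max_jS_j-1$, and $R\ge1$ is their number. We say that our voter \emph{misses} if the winner is not on her ballot. This happens exactly when she approves no contender. Hence, when the scores are exchangeable, a ballot of size $k$ misses with probability
\begin{align}\label{mu}
\mu_k=\E g_k(R),\qquad g_k(r):=\binom{n-r}{k}\Big/\binom nk.
\end{align}

In a symmetric equilibrium, the other ballots are, given their sizes $k_1,\dots,k_m$, independent uniformly random sets. From here to \eqref{Iprime} we regard the sizes as fixed, with $1\le k_j\le n-1$. Then $V_1$ is a sum of independent Bernoulli variables with means $p_j:=k_j/n$. Let
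\begin{align}
\Lambda(t):=n\P(S_1>t).
\end{align}
This function is linear between the integers, and decreases from $\Lambda(0)=n$ to $\Lambda(N)=0$. The indicators of a uniformly random set of given size are negatively associated, and this property is preserved under independent unions and increasing functions of disjoint groups \cite{JDP}. Thus the scores are negatively associated, and for any $l\le n$,
\begin{align}\label{NA}
\P(S_1,\dots,S_l\le t)\le e^{-l\Lambda(t)/n},\qquad
\P(S_1,\dots,S_l>t)\le\bigl(\Lambda(t)/n\bigr)^l.
\end{align}
If no score exceeds $t$ and our voter misses, then all her approved candidates have scores at most $t-1$. Consequently,
\begin{align}\label{basic}
\mu_k\le\Lambda(t)+e^{-k\Lambda(t-1)/n}.
\end{align}

For each $t$, the sequence $(\Lambda(t+j)/n)_{j\in\mathbb Z}$ is, up to a shift, the tail of a sum of $m+1$ independent Bernoulli variables. It is therefore log-concave. Since $\Lambda(t-\lceil t\rceil)=n$, we obtain
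\begin{align}\label{growth}
\Lambda(t-1)\ge\Lambda(t)^{1-1/\lceil t\rceil}n^{1/\lceil t\rceil}
\ge\min\{\Lambda(t),1\}\,n^{1/\lceil t\rceil},\qquad 0<t<N.
\end{align}

\begin{lemma}\label{Lcrude}
For a ballot of size $k$, any $\eps\in(0,1)$ and any integer $u\ge1$,
\begin{align}\label{crude}
\P\bigl(\text{the voter misses and }\max_iS_i\le u\bigr)
\le\eps+\exp\bigl(-\eps n^{1/u}k/n\bigr).
\end{align}
\end{lemma}

\begin{proof}
Define $t_\eps$ by $\Lambda(t_\eps)=\eps$, and let $t:=\min(t_\eps,u)$. On the event in \eqref{crude}, either some score exceeds $t_\eps$, or all approved candidates have scores at most $t-1$. Moreover, $\Lambda(t-1)\ge\eps n^{1/u}$ by \eqref{growth}. The result follows by \eqref{NA}.
\end{proof}

For sharper estimates we use exponential tilting. Let $\kappa(s):=\log\E e^{sV_1}$, $\sigma^2:=\Var V_1$, and
\begin{align}\label{I}
I(s):=s\kappa'(s)-\kappa(s)
=\sum_{j=1}^mD\Bigl(\frac{p_je^s}{1-p_j+p_je^s}\,\Big\|\,p_j\Bigr),\qquad s\ge0.
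\end{align}
Define $\tau$ by $I(\tau)=\log n$, with $\tau:=\infty$ if there is no solution. Differentiation shows that each term in \eqref{I} lies in $[0,s^2/8]$, and that
\begin{align}\label{Iprime}
I'(s)=s\kappa''(s),\qquad e^{-s}\sigma^2\le\kappa''(s)\le e^s\sigma^2.
\end{align}
Lemma~\ref{LR} in the appendix shows, under a mild condition on the sizes, that if $\tau$ is bounded then $R$ is approximately geometric with mean $e^\tau$.

Finally, consider \eqref{tc}. We have $\theta(t)=e_-(t)/(e_-(t)+e_+(t))$, where $e_+(t):=\E(U-t\mid U>t)$ and $e_-(t):=\E(t-U\mid U<t)$. For a log-concave density, $e_+$ is nonincreasing and $e_-$ is nondecreasing \cite{BB}. Thus $\theta(t)$ is nondecreasing, while $\P(U>t)$ decreases strictly to 0, and the two agree at $t=\E U$. Hence the left-hand side of \eqref{tc} increases continuously and strictly from 0 to $\infty$, so $t(c)$ is well defined. Note also that, with $p=\P(U>t)$,
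\begin{align}\label{expectile}
\theta(t)=\frac{xp}{1-p+xp},\qquad\text{where }x\E(U-t)_+=\E(t-U)_+.
\end{align}
For given $x\ge1$, the last equation has a unique solution $t\in[\E U,u^*)$. It is known as an \emph{expectile} of $U$ \cite{NP}, and $x=1$ gives the mean.

\section{Proofs}\label{Spf}

We begin with an exact description of the best ballot. Let $U_{(1)}>\dots>U_{(n)}$ be our voter's utilities in decreasing order, and let
\begin{align}
T_k:=\sum_{i=1}^k\bigl(U_{(i)}-\bU\bigr).
\end{align}
List the $n-1$ candidates other than the leader in uniformly random order. Let $\pi_l$ be the probability that the first contender in the list is in position $l$, and put
\begin{align}\label{w}
w_k:=\frac{\pi_1+\dots+\pi_k}{k},\qquad1\le k\le n-1.
\end{align}
By interchanging positions $l$ and $l+1$, we see that
\begin{align}\label{pidiff}
\pi_l-\pi_{l+1}=\P(\text{the first two contenders are in positions $l$ and $l+1$}).
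\end{align}
In particular, $\pi_l$ and $w_k$ are nonincreasing.

\begin{lemma}\label{Lbest}
Suppose that the other ballots are independent, and that their distributions are invariant under permutations of the candidates. Then a.s.\ the optimal ballot is unique. It consists of the $K$ best candidates, where $K\in\{1,\dots,n-1\}$ maximizes $w_kT_k$. Moreover, $\Pi=\bU+w_KT_K$ and $K\le W_n$. A symmetric equilibrium exists for all $n,N\ge2$.
\end{lemma}

\begin{proof}
Consider a ballot $A$ of size $k\in\{1,\dots,n-1\}$. The probability that the leader is not in $A$ is $(n-k)/n$, and thus
\begin{align}\label{muw}
\mu_k=\frac{n-k}{n}(1-kw_k).
\end{align}
Each candidate in $A$ wins with probability $(1-\mu_k)/k$, and each other candidate with probability $\mu_k/(n-k)$. By \eqref{muw}, the difference is $w_k$. The expected utility is therefore $\bU+w_k\sum_{i\in A}(U_i-\bU)$. The empty and the full ballot give $\bU$.

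With positive probability the other votes are spread so that the $V_i$ differ by at most 1. Hence $\P(R\ge2)>0$, and every $w_k>0$. An optimal ballot thus consists of the $k$ best candidates, for a $k$ maximizing $w_kT_k$. This $k$ is a.s.\ unique, since $T_1,\dots,T_{n-1}$ are linearly independent forms in the order statistics. Furthermore, a.s.\ $T_k$ decreases strictly for $k\ge W_n$, so $K\le W_n$.

Finally, let the other ballots be uniformly random sets with independent sizes having a law $\nu$ on $\{1,\dots,n-1\}$. The $w_k$ are continuous in $\nu$, and by the a.s.\ uniqueness so is the law of $K$. Brouwer's theorem gives a $\nu$ for which this law equals $\nu$, and this is a symmetric equilibrium.
\end{proof}

We also need a bound on what any election can achieve. Let $M$ be the largest, over the $n$ candidates, of the average utility of a candidate to the $N$ voters. By symmetry among the voters and Jensen's inequality, for every $\lambda>0$,
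\begin{align}\label{first}
\E\Pi\le\E M\le\frac{1}{\lambda N}\log\bigl(n(\E e^{\lambda U})^N\bigr)
=\frac{c+\log\E e^{\lambda U}}{\lambda}.
\end{align}

\begin{proof}[Proof of Theorem~\ref{T3}]
Note that $N\to\infty$, and that $U$ has exponentially decreasing tails. Let $F$ be the distribution function of $U$, and let $T(p):=\int_0^p(F^{-1}(1-u)-\E U)\dd u$. This function is strictly concave, vanishes at 0 and 1, and has its maximum $a$ at $p_0$. By the law of large numbers,
\begin{align}\label{lln}
\max_k\bigl|T_k/n-T(k/n)\bigr|\pto0.
\end{align}
The sizes $k_j$ are now independent copies of $K$, so $I$ and $\tau$ are random. Define the number $\bt\in(0,\infty]$ in the same way as $\tau$, with $\E I(s)$ in place of $I(s)$. Since Lemma~\ref{LR} holds for every deterministic sequence of sizes, it holds uniformly, and we may apply it conditionally on the sizes.

\step{Step 1: Condition \eqref{B} holds, except with probability $e^{-\eta\max(m,n)}$.}
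Choose $u<\E U$ with $F(u)>0$. Chernoff bounds for $\bU$ and for $\#\{i:U_i<u\}$, together with $K\le W_n$, give a constant $\gamma>0$ such that $\P(K>(1-\gamma)n)\le e^{-\gamma n}$ for large $n$. Let $b:=\lceil m/n\rceil$. The probability that at least $b$ of the $p_j$ exceed $1-\gamma$ is at most
\begin{align*}
\binom mb e^{-\gamma nb}\le\bigl(ene^{-\gamma n}\bigr)^b\le e^{-\gamma\max(m,n)/2}.
\end{align*}
Otherwise fewer than $m/n$ of them do. Since $p_j(1-p_j)\ge1/(2n)$ for every $j$, we then have $\sum_jp_j\le\sigma^2/\gamma+m/n\le(1/\gamma+2)\sigma^2$.

\step{Step 2: $\bt$ is bounded.}
Suppose that $\bt\to\infty$, and fix $s>0$. By \eqref{Iprime}, $I(s+1)\ge(1+\eta)I(s)$ with $\eta=\eta(s)$. Hence $\E I(s)\le(1+\eta)^{-1}\log n$ for large $n$. The terms of $I(s)$ are independent, nonnegative and bounded, so $\Var I(s)=O(\log n)$, and w.h.p.\ $I(s)<\log n$. Thus $\tau\pto\infty$.

Fix $\eps\in(0,1)$ and let $k:=\lceil\eps n\rceil$. Lemma~\ref{LR}(ii) gives $\mu_k\to0$, so $kw_k\to1$ by \eqref{muw}. Since $\Pi\ge\bU+w_kT_k$, we obtain $\liminf\E\Pi\ge\E U+T(\eps)/\eps$. Letting $\eps\to0$ shows that $\E\Pi\to u^*$. This contradicts \eqref{first}. Indeed, if $u^*=\infty$ we take $\lambda$ small, and if $u^*<\infty$ we take $\lambda$ so large that $\log\E e^{\lambda(U-u^*)}<-c_0$.

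We may therefore assume that $\bt\to\tau_0<\infty$. Fix $\eps\in(0,1)$. By \eqref{Iprime}, there is an $\eta>0$ with $\E I((1+\eps)\bt)\ge(1+\eta)\log n$ and $\E I((1-\eps)\bt)\le(1-\eta)\log n$. The terms of these sums lie in $[0,\bt^2/2]$, so the Chernoff bound yields
\begin{align}\label{conc}
\P\bigl(|\tau/\bt-1|>\eps\bigr)\le2\exp\bigl(-\eta\,\bt^{-2}\log n\bigr),\qquad\eta=\eta(\eps).
\end{align}

\step{Step 3: The case $\tau_0>0$.}
Let $x:=e^{\tau_0}$. By Lemma~\ref{LR}(i), applied conditionally, and the method of moments, $R-1$ converges in distribution to a geometric variable on $\{0,1,\dots\}$ with mean $x-1$. Hence, uniformly in $p=k/n$,
\begin{align}\label{kw}
kw_k=1-\E(1-p)^{R-1}+o(1)=\frac{(x-1)p}{1+(x-1)p}+o(1).
\end{align}
For small $k$ we need another bound. By Step 1 and \eqref{conc}, the conditional mean of $R$ given the sizes is $O(1)$ outside an event of probability $O(n^{-\eta})$. Thus $kw_k\le Cn^{-\eta}+Ck/n$, and
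\begin{align}\label{smallk}
w_kT_k\le Cn^{-\eta}\bigl(U_{(1)}-\bU\bigr)+CT_k/n,
\end{align}
where w.h.p.\ $U_{(1)}-\bU=O(\log n)$. We use \eqref{smallk} for $k\le\eps n$ and \eqref{kw} for $k>\eps n$, and let $\eps\to0$. By \eqref{lln}, this gives
\begin{align}
\max_k\bigl|w_kT_k-G(k/n)\bigr|\pto0,\qquad G(p):=\frac{(x-1)T(p)}{1+(x-1)p}.
\end{align}

Let $t$ be the expectile given by $x$ in \eqref{expectile}, and let $H_p$ be the event $\{F(U)>1-p\}$. Then
\begin{align*}
\bigl(1+(x-1)p\bigr)\bigl(\E U+G(p)-t\bigr)
&=\E(U-t)+(x-1)\E(U-t;\,H_p)\\
&\le\E(U-t)+(x-1)\E(U-t)_+=0,
\end{align*}
with equality exactly when $p=\P(U>t)$. Consequently, $K/n\pto\P(U>t)$ and $\Pi\pto t$. Now divide the equation $\E I(\bt)=\log n$ by $m$ and take limits. By \eqref{I}, \eqref{expectile} and bounded convergence, $D(\theta(t)\|\P(U>t))=c_0$. Thus $c_0>0$ and $t=t(c_0)$, which proves the theorem in this case.

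\step{Step 4: The case $\tau_0=0$.}
We have $\bt^2\ge8(\log n)/m$. Hence the exceptional probabilities in Step 1 and \eqref{conc} are $o(n^{-3}\bt^3)$. Since $R\le n$, Lemma~\ref{LR}(i) gives, unconditionally,
\begin{align}
M_r:=\E(R-1)_r\sim r!\,\bt^r,\qquad r=1,2,3.
\end{align}
Clearly $\pi_1=M_1/(n-1)$. By \eqref{pidiff} and a union bound,
\begin{align*}
\frac{M_2}{(n-1)_2}-(l-1)\frac{M_3}{(n-1)_3}\le\pi_l-\pi_{l+1}\le\frac{M_2}{(n-1)_2}.
\end{align*}
Thus $\pi_l-\pi_{l+1}\sim2\bt^2/n^2$ and $\pi_l\sim\bt/n$, uniformly in $l$. It follows that, uniformly in $k$,
\begin{align}\label{wk}
w_k\sim\frac{\bt}{n},\qquad
w_k-w_{k+1}=\frac{1}{k(k+1)}\sum_{l=1}^kl(\pi_l-\pi_{l+1})\sim\frac{\bt^2}{n^2}.
\end{align}
The first relation and \eqref{lln} show that $K/n\pto p_0$ and $T_K/n\pto a$. Hence, by \eqref{Iprime},
\begin{align*}
\log n=\E I(\bt)\sim\tfrac12\bt^2\E\sigma^2\sim\tfrac12\bt^2Np_0(1-p_0).
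\end{align*}
Thus $c_0=0$ and $a\bt\sim h$, and so $(\Pi-\bU)/h=w_KT_K/h\pto1$. In particular, (i) holds.

Comparing $K$ with $K+1$ and with $K-1$, we find that w.h.p.
\begin{align}
U_{(K+1)}-\bU\le\frac{w_K-w_{K+1}}{w_{K+1}}\,T_K,\qquad
U_{(K)}-\bU\ge\frac{w_{K-1}-w_K}{w_{K-1}}\,T_K.
\end{align}
By \eqref{wk}, both right-hand sides, divided by $h$, tend to 1 in probability. This proves the description of the ballot in (ii).

Let $Y(v):=\#\{i:\bU<U_i\le\bU+v\}$. We have shown that w.h.p.
\begin{align}\label{sand}
Y\bigl((1-\eps)h\bigr)\le W_n-K\le Y\bigl((1+\eps)h\bigr).
\end{align}
Fix $r$, and condition on $U_{r+1},\dots,U_n$, with mean $\bU'$. The change of variables $y_i=U_i-\bU$, $i\le r$, has Jacobian $1-r/n$ and inverse $U_i=\bU'+y_i+(y_1+\dots+y_r)/(n-r)$. The density $f$ is bounded, and it is positive and continuous at $\E U$. Hence
\begin{align}
\E\bigl(Y(v)\bigr)_r\sim\bigl(nf(\E U)v\bigr)^r\qquad\text{whenever }v=v(n)\to0.
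\end{align}
We use the method of moments if $d\to\lambda$, and Chebyshev's inequality if $d\to\infty$. The last two claims then follow by letting $\eps\to0$ in \eqref{sand}.
\end{proof}

For $c\to\infty$ the geometric approximation of $R$ may fail, and we compare the voters with each other instead.

\begin{proof}[Proof of Theorem~\ref{T1}]
For uniform $U$ we have $\theta(t)=t$, so \eqref{tc} is \eqref{pc} with $p=1-t$. If $c\to c_0<\infty$, then $(1+c)^{1/N}\to1$, and \eqref{t1} follows from Theorem~\ref{T3}.

Assume from now on that $c\to\infty$. Then $N\le\log n$ for large $n$. Let
\begin{align}
z:=e^{-c}=n^{-1/N},\qquad q_0:=c^{1/N}z=(c/n)^{1/N}.
\end{align}
Thus $n^{-1/2}\le z\to0$. By \eqref{pc}, $p(c)\sim z$, so we have to show that $K/(nq_0)\pto1$. Define
\begin{align}
\ell_k:=\frac kn+\mu_k,\qquad\ell:=\min_{1\le k\le n-1}\ell_k.
\end{align}
Lemma~\ref{Lcrude} with $u=N$, $\eps=z^{1/3}$ and $k=\lceil nz^{1/3}\rceil$ shows that $\ell\to0$. By \eqref{mu},
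\begin{align}\label{diff}
\Delta_k:=\mu_k-\mu_{k+1}=\frac{\E[Rg_k(R)]}{n-k},\qquad
\Delta_k-\Delta_{k+1}=\frac{\E[R(R-1)g_k(R)]}{(n-k)(n-k-1)}.
\end{align}
In particular, $\ell_k$ is convex in $k$.

\step{Step 1: $K$ nearly minimizes $\ell_k$.}
Let $1-L_k$ be the conditional expected utility of approving the $k$ best candidates, so that $K$ minimizes
\begin{align}
L_k=\frac{1-\mu_k}{k}\sum_{i\le k}\bigl(1-U_{(i)}\bigr)+\frac{\mu_k}{n-k}\sum_{i>k}\bigl(1-U_{(i)}\bigr).
\end{align}
We have $\E L_k=(k+1+n\mu_k)/(2n+2)\le\ell_k$, and thus $\ell\ge1-\E\Pi\ge1-\E M$. Moreover, $\P(1-M\le y)\le n(Ny)^N/N!\le(ey/z)^N$. Taking $y=z/(2e)$, we obtain
\begin{align}\label{llow}
\ell\ge\frac{3z}{8e}\ge\frac z8.
\end{align}
By the Chernoff bound, with probability $1-O(n^{-10})$ we have $|1-U_{(i)}-i/n|\le\sqrt i\,(\log n)^2/n$ for all $i$. On this event, uniformly in $k$,
\begin{align*}
2L_k=\ell_k+O\bigl((\log n)^2\sqrt{\ell_k/n}\bigr)=\ell_k\bigl(1+O(n^{-1/4}(\log n)^2)\bigr).
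\end{align*}
Let $\delta:=n^{-1/5}$ and $\cK:=\{k:\ell_k\le(1+\delta)\ell\}$. By convexity, $\cK$ is an interval $[k_-,k_+]$, and we have shown that $\P(K\notin\cK)=O(n^{-10})$. Hence all $N$ ballots have sizes in $\cK$, except with probability $O(n^{-9})$. If $Z$ is the number of voters who miss, then
\begin{align}\label{EZ}
\E Z=N\E\mu_K\le(1+o(1))N\ell.
\end{align}

\step{Step 2: $k_+-k_-=o(n\ell)$.}
Fix $\eps\in(0,\frac12)$. Suppose that $k\in\cK$ and $|n\Delta_k-1|\le\eps$. Since $k/n\le2\ell\to0$, we have $\frac13\le\E[Rg_k(R)]\le2$ for large $n$. Also $\E g_k(R)=\mu_k\le2\ell$. By the Cauchy--Schwarz inequality, $\E[R^2g_k(R)]\ge1/(18\ell)$. Thus \eqref{diff} gives $n\Delta_k-n\Delta_{k+1}\ge1/(20n\ell)$ for large $n$. As $\Delta_k$ is nonincreasing, there are at most $40\eps n\ell+1$ such $k$.

For every other $k\in[k_-,k_+)$ we have $|\ell_{k+1}-\ell_k|>\eps/n$. The total variation of $\ell_k$ on $\cK$ is at most $2\delta\ell$, so there are at most $2\delta n\ell/\eps$ of these $k$. The claim follows, since $\eps$ is arbitrary and $n\ell\to\infty$.

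\step{Step 3: $k_+\ge n\ell/100$ for large $n$.}
Suppose not. Let our voter deviate and approve the set $A$ of her $k:=\lceil n\ell/2\rceil$ best candidates. This is a uniformly random $k$-set. Let $Z'$ be the number of voters who then miss, so that the winner gets $N-Z'$ votes. Enlarging a ballot cannot decrease the largest number of votes. Thus $Z'\le Z$ when $K\le k$, and \eqref{EZ} holds for $Z'$ too.

Let $A_j$ be another ballot. Condition on its size $k_j$, on $A\cup A_j$ and $A\cap A_j$, on the remaining ballots and on all $X_i$. This determines the winner, while the symmetric difference of $A$ and $A_j$ is still split uniformly at random into two parts of given sizes. If $k_j\le k_+$, then $|A_j\setminus A|/|A\setminus A_j|\le k_j/k\le1/50$. Hence
\begin{align*}
\P(\text{the winner is in }A_j\setminus A)\le\tfrac1{50}\P(\text{the winner is in }A\setminus A_j)+O(n^{-10}).
\end{align*}
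Summing over $j$ yields
\begin{align}\label{switch}
\E(N-Z';\text{ our voter misses})\le\tfrac1{50}\E Z'+O(n^{-9})\le\bigl(\tfrac1{50}+o(1)\bigr)N\ell.
\end{align}
When she misses, $N-Z'=\lfloor\max_iS_i\rfloor\ge1$. This is at least $N/8$ if $N\le8$, and also if $N>8$ and $\max_iS_i>u:=\lfloor N/4\rfloor$. By Lemma~\ref{Lcrude} with $\eps=z^2$, and \eqref{llow}, the probability that she misses in the remaining case is at most $z^2+e^{-1/(16z)}=o(\ell)$. Thus \eqref{switch} gives $\mu_k\le(\frac8{50}+o(1))\ell$. Then $\ell_k\le(0.66+o(1))\ell$, which contradicts the definition of $\ell$.

\smallskip
Put $q:=k_+/n$. By Steps 1--3, for large $n$,
\begin{align}\label{sofar}
\frac{\ell}{100}\le q\le(1+\delta)\ell,\qquad\frac{k_-}{n}\sim q,\qquad\E Z\le101Nq.
\end{align}
It remains to show that $q\sim q_0$. Fix $\eps\in(0,1)$.

\step{Step 4: The upper bound.}
Suppose that $q\ge(1+\eps)^3q_0$, and let $k:=\lceil k_-/(1+\eps)\rceil$. Then $k_-\ge k\ge(1+\eps)nq_0$ for large $n$. We use \eqref{basic} with $t=N$, noting that $\Lambda(N-1)=n\prod_jp_j$. This gives
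\begin{align*}
\mu_k\le\exp\bigl(-n(1+\eps)^Nq_0^N\bigr)+O(n^{-9})\le z^{1+\eps}+O(n^{-9})=o(q).
\end{align*}
Hence $\ell\le\ell_k\le q/(1+\eps)+o(q)$, contradicting \eqref{sofar}.

\step{Step 5: The lower bound.}
Suppose that $q\le(1-\eps)q_0$, so that $nq^N\le(1-\eps)^Nc$.

Consider first the case $N\le c$. Condition on ballot sizes that all lie in $\cK$. The number $H$ of candidates approved by all the other voters has mean at most $nq^{N-1}$. By Markov's inequality, $H\le nq^{N-1}/(1-\eps)=o(n)$ with probability at least $\eps$. Given such an $H$, our voter approves none of these candidates with probability at least
\begin{align*}
\Bigl(1-\frac{nq}{n-H}\Bigr)^H=e^{-(1+o(1))qH}\ge e^{-(1-\eps+o(1))c}.
\end{align*}
In that event $Z\ge1$. Hence $\E Z\ge e^{-(1-\eps+o(1))c}$, whereas \eqref{sofar} gives $\E Z\le101c^{3/2}e^{-c}$. This is a contradiction.

Consider next the case $N>c$, and let $s:=\lfloor202Nq\rfloor$. By \eqref{sofar}, $\P(Z\le s)\ge\frac12$. Since $q\to0$, we have $\binom Nsq^{-s}=e^{o(N)}$. A union bound over the candidates and the sets of $N-s$ voters gives
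\begin{align*}
\P(Z\le s)\le n\binom Nsq^{N-s}+O(n^{-9})\le N(1-\eps)^Ne^{o(N)}+O(n^{-9})\to0.
\end{align*}
This contradiction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
By the result of \cite{JS} quoted before \eqref{euler} and the central limit theorem, $(W_n-n/2)/\sqrt{n/12}$ is asymptotically standard normal.

If $c$ tends to a limit in $(0,\infty]$, then by Theorem~\ref{T1}, $K/n$ tends in probability to a constant less than $\frac12$. Both sides of all three equivalences are then false.

If $c\to0$, then $K/n\pto\frac12$. Theorem~\ref{T3}(ii) applies with $p_0=\frac12$ and $a=\frac18$, so
\begin{align}\label{dunif}
h=\sqrt{\frac{\log n}{8N}},\qquad d=n\sqrt{\frac{\log n}{8N}}.
\end{align}
We may assume that $d$ and $d/\sqrt n$ have limits in $[0,\infty]$. Then $\P(K=W_n)\to e^{-\lim d}$, and $(W_n-K)/\sqrt{n/12}\pto\lim\sqrt{3n\log n/(2N)}$. All the claims follow.
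\end{proof}

\section{Application to the quality of the winner}\label{Swinner}

Let $U$ be uniform on $[0,1]$. Following Weber \cite{Weber78}, we measure the outcome by its \emph{effectiveness}
\begin{align}
\mathcal E:=\frac{\E\Pi-\frac12}{\E M-\frac12}.
\end{align}
This would be 0 for a random winner, and 1 if the candidate with the largest total utility always won.

\begin{theorem}\label{T4}
For uniform utilities and any $N=N(n)\ge2$,
\begin{align}
\E\Pi-\tfrac12\sim\tfrac12-p(c)\qquad\text{and}\qquad\liminf_{n\to\infty}\mathcal E\ge\frac{\sqrt3}{2}.
\end{align}
Moreover, $\mathcal E\to\sqrt3/2$ if $c\to0$, and $\mathcal E\to1$ if $c\to\infty$.
\end{theorem}

\begin{proof}
Let $y:=1-2p(c)$, so that $c=2y\artanh y$. If $c\to c_0\in(0,\infty)$, then $\E\Pi-\frac12\sim y/2$ by Theorem~\ref{T3}(i). If $c\to0$, then \eqref{wk} and bounded convergence give $\E\Pi-\frac12\sim h=\sqrt{c/8}\sim y/2$. If $c\to\infty$, then $1-\E\Pi\le\ell\to0$ by the proof of Theorem~\ref{T1}, while $y\to1$. This proves the first relation, and also the last claim.

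For the lower bound it suffices to show that $2\E M-1\le\zeta:=2y/\sqrt3$, and we may assume $\zeta<1$. Let
\begin{align*}
J(\zeta):=\sup_{\lambda>0}\Bigl(\lambda\zeta-\log\frac{\sinh\lambda}{\lambda}\Bigr).
\end{align*}
By \eqref{first}, applied to $2U-1$, it is enough to prove that $J(\zeta)\ge c$. We regard $c$ as a function of $\zeta$. Since $\artanh y\le y+y^3/(3(1-y^2))$,
\begin{align*}
\frac{\mathrm dc}{\mathrm d\zeta}=\sqrt3\Bigl(\artanh y+\frac{y}{1-y^2}\Bigr)
\le\varphi(\zeta):=\frac{3\zeta(4-\zeta^2)}{4-3\zeta^2}.
\end{align*}
The derivative $J'$ is the inverse of the increasing function $\mathcal L(\lambda):=\coth\lambda-1/\lambda$, and $\mathcal L'=1-\mathcal L^2-2\mathcal L/\lambda$. We have $\varphi'>0$, and for $0<\zeta<1$,
\begin{align*}
1-\varphi'(\zeta)\Bigl(1-\zeta^2-\frac{2\zeta}{\varphi(\zeta)}\Bigr)
=\frac{32\zeta^2+18\zeta^6-9\zeta^8}{(4-\zeta^2)(4-3\zeta^2)^2}>0.
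\end{align*}
Hence $\mathcal L(\varphi(\zeta))-\zeta$ has a negative derivative wherever it is nonnegative. It tends to 0 as $\zeta\to0$, so it is never positive. Thus $J'\ge\varphi$, and integration gives $J(\zeta)\ge c$.

Finally, let $c\to0$. By the moderate deviation principle, the mean of $N$ uniform variables exceeds $\frac12+(1-\eps)\sqrt{c/6}$ with probability $n^{-(1-\eps)^2+o(1)}$. Hence w.h.p.\ $M$ exceeds this value. Also $\E(\frac12-M)_+\le N^{-1/2}=o(\sqrt c)$. Therefore $\E M-\frac12\ge(1+o(1))\sqrt{c/6}$, which gives $\limsup\mathcal E\le\sqrt3/2$.
\end{proof}

\begin{example}
Suppose instead that all voters approve their better-than-average candidates. Given the ballots, the expected utility of the winner to a voter is at most the expected mean utility of her approved candidates. Thus the expected utility of the winner is at most $\frac34+o(1)$. If $c\to\infty$, the effectiveness is then at most $\frac12+o(1)$, while in equilibrium it tends to 1.
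\end{example}

\appendix
\section{The number of contenders}\label{App}

For independent scores with exponential-type tails, the geometric limit for the number of observations near the maximum is known \cite{PS}. The choice of $\tau$ is familiar from the random energy model \cite{Derrida}. Here the scores are dependent, and we need relative errors $o(1)$ even when $\tau$ tends to 0 arbitrarily fast. We use the notation of Section~\ref{Sprel}.

\begin{lemma}\label{LR}
Let $n\to\infty$, and let $m\ge1$ and the sizes $k_j\in\{1,\dots,n-1\}$ be deterministic and depend on $n$. Assume that
\begin{align}\label{B}
\E V_1=\sum_jp_j\le C\sigma^2.
\end{align}
\begin{enumerate}
\item If $\tau=O(1)$, then $\E(R-1)_r\sim r!\,(e^\tau-1)^r$ for every fixed $r\ge1$.
\item If $\tau\to\infty$, then $\mu_{\lceil pn\rceil}\to0$ for every fixed $p\in(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following local limit theorem, see e.g.\ \cite{Pitman}. If $V$ is a sum of independent Bernoulli variables with standard deviation $b>0$, then, for all integers $v$ and with an absolute constant $C$,
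\begin{align}\label{llt}
\Bigl|\sqrt{2\pi}\,b\P(V=v)-e^{-(v-\E V)^2/(2b^2)}\Bigr|\le C/b.
\end{align}
Let $s>0$ satisfy $s=O(1)$ and $s\sigma\to\infty$. After tilting by $e^{sV_1}$, the variable $V_1$ is again such a sum, with mean $\kappa'(s)$ and variance $\kappa''(s)\asymp\sigma^2$. Hence, uniformly in $v$,
\begin{align}\label{loc}
\P(V_1=v)\le(1+o(1))\frac{e^{\kappa(s)-sv}}{\sqrt{2\pi\kappa''(s)}},
\end{align}
with asymptotic equality when $v=\kappa'(s)+o(\sigma)$. Since $1/s=o(\sigma)$, summation shows that $\P(V_1\ge v)\sim\P(V_1=v-1)/(e^s-1)$ for $v=\kappa'(s)+O(1)$. Interpolating linearly, we obtain, for real $t=\kappa'(s)+O(1)$,
\begin{align}\label{tail}
\Lambda(t-1)-\Lambda(t)\sim(e^s-1)\Lambda(t),\qquad
\Lambda(t)\asymp\frac{ne^{-I(s)}}{s\sigma}.
\end{align}

\step{Proof of \textup{(i)}.}
By \eqref{Iprime}, $\sigma^2\tau^2\asymp\log n$. Let $L:=r+2$, $t_-:=\kappa'(\tau/2)$ and $t_+:=\kappa'(L\tau)$. Then $t_+-\E V_1\asymp\sigma^2\tau\to\infty$. By \eqref{Iprime} and \eqref{tail},
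\begin{align}\label{ends}
\Lambda(t_-)\ge n^\eta,\qquad\Lambda(t_+-1)\le n^{-\eta}.
\end{align}

For a fixed $l$, reveal $X_1,\dots,X_l$ and which voters approve each of the candidates $1,\dots,l$. Restricted to the other $n-l$ candidates, the ballots are still independent uniformly random sets of given sizes. Their densities $\tilde p_j$ satisfy $\tilde p_j-p_j=(lp_j-\beta_j)/(n-l)$, where $\beta_j$ is the number of revealed candidates on ballot $j$. Thus
\begin{align}\label{pert}
\sum_j|\tilde p_j-p_j|\le\sum_{i\le l}\frac{\E V_1+V_i}{n-l},\qquad
\sum_j(\tilde p_j-p_j)=\sum_{i\le l}\frac{\E V_1-V_i}{n-l}.
\end{align}
Call the revealed data \emph{moderate} if $\E V_1-1\le S_i\le t_+$ for all $i\le l$. By \eqref{B}, the two sums in \eqref{pert} are then $O(\sigma^2/n)$ and $O(\sigma^2\tau/n)$, respectively. For bounded $s\ge0$, the function $\psi(p,s):=\log(1-p+pe^s)$ satisfies $\partial_p\psi=s+O(s^2)$, $\partial_p\partial_s\psi=1+O(s)$ and $\partial_p\partial_s^2\psi=O(1)$. Hence the conditional cumulant generating function $\tilde\kappa$ of $V_{l+1}$ satisfies, on $[0,L\tau]$,
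\begin{align*}
\tilde\kappa-\kappa=O\Bigl(\frac{\sigma^2\tau^2}{n}\Bigr)=o(1),\qquad
\tilde\kappa'-\kappa'=O\Bigl(\frac{\sigma^2\tau}{n}\Bigr)=o(\sigma),\qquad
\tilde\kappa''\sim\kappa''.
\end{align*}
So for $s\in[\tau/2,L\tau]$, the estimate \eqref{loc}, with its case of equality, holds also for the conditional law of $V_{l+1}$. This proves the following, uniformly over moderate data.
\begin{itemize}
\item[$(*)$] The conditional density of $S_{l+1}$ on $[t_--1,t_+]$, and its conditional tail probabilities at $t\in[t_-,t_+]$, are $1+o(1)$ times the unconditional ones.
\end{itemize}

For $t\in[t_-,t_+]$, let $Q(t)$ be the conditional probability, given moderate data, that no unrevealed score exceeds $t$. By $(*)$ and \eqref{NA}, $Q(t)\le e^{-\Lambda(t)/2}$ for large $n$. Suppose that $\Lambda(t)\to y\in(0,\infty)$. Revealing further candidates with scores in $(t,t_+]$ keeps the data moderate. Hence, by repeated use of $(*)$, the number of unrevealed scores in $(t,t_+]$ has $j$th factorial moment tending to $y^j$, for each $j$. The probability that one exceeds $t_+$ is $O(n^{-\eta})$. Thus $Q(t)\to e^{-y}$, uniformly over moderate data.

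By symmetry,
\begin{align}\label{fact}
\E(R-1)_r=(n)_{r+1}\P\bigl(S_1=\max_iS_i\text{ and }S_2,\dots,S_{r+1}>S_1-1\bigr).
\end{align}
On this event $S_1\ge\E V_1$, since $\sum_iV_i=n\E V_1$. Hence the data on the first $r+1$ candidates are moderate unless $S_1>t_+$. By $(*)$, the part of \eqref{fact} with $t_-\le S_1\le t_+$ is asymptotic to
\begin{align}\label{main}
\int_{t_-}^{t_+}\bigl(\Lambda(t-1)-\Lambda(t)\bigr)^r\,\overline Q(t)\,|\Lambda'(t)|\dd t,
\end{align}
where $\overline Q(t)$ is an average of $Q(t)$ over moderate data. Write $t=\kappa'(s)$ and substitute $y=\Lambda(t)$. The ratio $(e^s-1)/(e^\tau-1)$ is bounded. For fixed $y$ it tends to 1, because \eqref{tail} gives $I(s)=\log n+O(\log\log n)$, and thus $s\sim\tau$. By \eqref{tail}, \eqref{ends} and dominated convergence, \eqref{main} is asymptotic to
\begin{align*}
(e^\tau-1)^r\int_0^\infty y^re^{-y}\dd y=r!\,(e^\tau-1)^r.
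\end{align*}

It remains to show that the other parts of \eqref{fact} are $o(\tau^r)$. As long as all revealed scores are at most $\sqrt n\,\sigma^2$, \eqref{pert} shows that the conditional variance of the next $V_i$ is asymptotic to $\sigma^2$. By \eqref{llt}, each of $S_2,\dots,S_{r+1}$ then falls in $(S_1-1,S_1)$ with conditional probability $O(1/\sigma)=O(\tau)$. Hence the part with $S_1<t_-$ is $O(n^{r+1}\tau^re^{-n^\eta/2})=o(\tau^r)$.

By \eqref{NA} and \eqref{ends}, the part with $S_1>t_+$ is at most $\Lambda(t_+-1)^{r+1}\le n^{-\eta}$. This is $o(\tau^r)$ if $\tau\ge1/\log n$. If $\tau<1/\log n$, then $I(L\tau)\sim L^2\log n$ by \eqref{Iprime}, and so $\P(S_1>t_+)=o(n^{-r-1})$. The part with $t_+<S_1\le\sqrt n\,\sigma^2$ is then $o(\tau^r)$. Finally, $\E e^{S_1}\le e^{1+2\E V_1}$, so by \eqref{B} the part with $S_1>\sqrt n\,\sigma^2$ is at most $n^{r+1}e^{-\sqrt n\,\sigma^2/2}=o(\sigma^{-r})=o(\tau^r)$.

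\step{Proof of \textup{(ii)}.}
Fix $\eps\in(0,1)$ and define $t$ by $\Lambda(t)=\eps$. By \eqref{basic}, it suffices to show that $\Lambda(t-1)\to\infty$. Suppose instead that, along a subsequence, $\Lambda(t-1)\le e^s\Lambda(t)$ for a fixed $s>0$. Then $\lceil t\rceil\ge(\log n)/s$ by \eqref{growth}. The Chernoff bound gives
\begin{align*}
\frac{\eps}{n}\le\P(V_1>t-1)\le\exp\bigl(e^{2s}\E V_1-2s(t-1)\bigr)\le Cn^{-2}\exp\bigl(e^{2s}\E V_1\bigr).
\end{align*}
Hence $\E V_1\to\infty$, and $\sigma\to\infty$ by \eqref{B}.

We may thus use \eqref{tail} with $s+1$ in place of $s$. With $t':=\kappa'(s+1)$, it shows that $\Lambda(u-1)/\Lambda(u)\to e^{s+1}$ for $u\in[t',t'+1]$. Since $(\Lambda(t+j))_j$ is log-concave, we must have $t<t'$ for large $n$. Thus $\Lambda(t')\le\eps$, and \eqref{tail} gives $I(s+1)\ge\log n-\log\sigma-O(1)$. By \eqref{Iprime}, $I(s+2)\ge I(s+1)+\eta\sigma^2>\log n$ for large $n$. Hence $\tau\le s+2$, a contradiction.
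\end{proof}

\end{document}
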